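# A Halpern-type method for possibly inconsistent monotone split equilibrium and fixed point problems on bounded sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study split trifunction equilibrium and fixed point problems without assuming that their two parts have a compatible solution. The trifunctions are monotone, the mappings are Bregman quasi-nonexpansive and demiclosed, and their domains are bounded closed convex subsets of uniformly convex and uniformly smooth Banach spaces. Let $S_1,S_2$ be the solution sets of the two parts, each nonempty, and let $\delta$ be the unknown distance between $AS_1$ and $S_2$, where $A$ is the coupling operator. For every $\kappa>1$ we give a Halpern-type iteration that converges strongly to the Bregman projection of its anchor onto $\{x\in S_1: d(Ax,S_2)\le\kappa\delta\}$. For a consistent problem this is the nearest exact solution. No error bound, operator norm or smoothness constant is needed.

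The result is sharp for methods that use values and resolvents of the trifunctions. Already in $\mathbb R^3$, no deterministic or randomized method of this kind achieves $\kappa=1$ on all problems, and boundedness cannot be dropped. In $p$-uniformly convex spaces, for finitely many mappings and under Hölder error bounds of unknown exponent, a variant of the iteration does achieve $\kappa=1$.

## 1. Introduction

Let $E$ be a uniformly convex and uniformly smooth real Banach space, and fix $p>1$. We write $J:E\to E^*$ for the derivative of $\frac1p\|\cdot\|^p$, so that $\langle Jx,x\rangle=\|x\|^p$ and $\|Jx\|=\|x\|^{p-1}$. The associated Bregman distance is
$$\Delta(s,x)=\tfrac1p\|s\|^p-\tfrac1p\|x\|^p-\langle Jx,s-x\rangle .$$
The same symbols are used in every space. If $C\subset E$ is nonempty, closed and convex, then $\Pi_Cu$ is the unique minimizer of $\Delta(\cdot,u)$ on $C$, and $d(x,C)$ is the norm distance from $x$ to $C$.

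A mapping $T:C\to C$ is *Bregman quasi-nonexpansive* if its fixed point set $\operatorname{Fix}(T)$ is nonempty and $\Delta(s,Tx)\le\Delta(s,x)$ for $s\in\operatorname{Fix}(T)$, $x\in C$. The weak limits of sequences in $C$ with $x_n-Tx_n\to0$ form the set $\widehat{\operatorname{Fix}}(T)$.

The equilibrium problem of Blum and Oettli [5] has a trifunction form, studied by Mahato, Noor and Sahu [16]. For $F:C\times C\times C\to\mathbb R$, its solution set is
$$TEP(F)=\{x\in C: F(y,x,x)\ge0\ \text{ for all }y\in C\}.$$

**Definition 1.1.** Let $C\subset E$ be nonempty, bounded, closed and convex, and let $I=\{1,\dots,N\}$ or $I=\{1,2,\dots\}$. The pair $(F,\{T_i\}_{i\in I})$ is an *admissible system* on $C$ if, for all $x,y,z\in C$:

- (A1) $F(x,x,x)=0$;
- (A2) $F(y,x,x)+F(x,y,y)\le0$;
- (A3) $F(\cdot,x,x)$ is convex and lower semicontinuous;
- (A4) $\limsup_{t\downarrow0}F(y,x_t,x_t)\le F(y,x,x)$, where $x_t=x+t(z-x)$;
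- (A5) each $T_i:C\to C$ is Bregman quasi-nonexpansive, and $\bigcap_i\widehat{\operatorname{Fix}}(T_i)=\bigcap_i\operatorname{Fix}(T_i)$.

Its solution set is $TEP(F)\cap\bigcap_i\operatorname{Fix}(T_i)$.

Take admissible systems on $D\subset E_1$ and $G\subset E_2$, with trifunctions $F_1,F_2$ and solution sets $S_1,S_2$. Given a bounded linear operator $A:E_1\to E_2$, the split problem asks for a point of
$$\Gamma=\{x\in S_1: Ax\in S_2\}.$$
Kazmi and Rizvi [15] treated split equilibrium problems in Hilbert spaces. Abass et al. [1] considered trifunctions in $p$-uniformly convex and uniformly smooth spaces, with mappings $T_1,\dots,T_N$ on $D$ and none on $G$. Let $R^F_r$ be the resolvent of Lemma 2.3, and let $T_0$ be the identity. With the sign of the correction term that their argument requires, their scheme is
$$\begin{cases}u_n=R^{F_1}_{r_n}J^{-1}\big(Jx_n-t_nA^*J(Ax_n-R^{F_2}_{r_n}Ax_n)\big),\\[2pt] Jx_{n+1}=\beta_nJu+(1-\beta_n)\sum_{i=0}^N\alpha_{n,i}JT_iu_n .\end{cases}\tag{1.1}$$
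Their Theorem 3.1 asserts that $x_n\to\Pi_\Gamma u$, provided that $\Gamma\ne\emptyset$, the parameters satisfy conditions (i)–(iii) below, and $t_n$ obeys a bound involving a smoothness constant.

Definition 1.1 makes two points in [1] explicit. First, the equality in (A5) is used in the proof there, although the statement omits it. Second, [1] assumes
$$F(y,x,y)-F(y,x,x)\ge\alpha(x,y),\qquad \alpha(x,y)+\alpha(y,x)\ge0.$$
This implies (A2) when $F(y,x,z)=-F(x,y,z)$. Without some such condition the resolvent lemma quoted in [1] fails: on $[-1,1]$, the trifunction $F(y,x,z)=-x(y-x)$ meets its assumptions with $\alpha=0$, but $TEP(F)=\{-1,0,1\}$ is not convex.

Later work covers countable families and multiple output sets in reflexive spaces [2], split null point problems in two Banach spaces [17], and countable systems of constraints with closed mappings [21]. These results also presuppose a common solution. That assumption is hard to check, and an arbitrarily small change of $A$ can destroy it. When there is no solution, the projection method of Bauschke, Chen and Wang [4] breaks down or diverges to infinity.

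Inconsistent problems have been treated in other settings.

- Byrne [7] and Combettes and Bondon [11] compute least-squares solutions in Euclidean and Hilbert spaces. They use projections onto the constraint sets, which are not available for $S_1$ and $S_2$.
- Combettes and Woodstock [12] solve a relaxed problem in Hilbert space. Its solutions depend on the operators that describe the constraints.
- Censor, Mansour and Reem [9] find a best approximation pair for two finite intersections of compact, strictly convex sets in Euclidean space.
- Penalty methods [3, 8] optimize over an implicit solution set. Their results on convergence to one of several minimizers use conditions that tie the parameters to the growth of the penalty.

In this paper we remove the assumption $\Gamma\neq\emptyset$, and we impose no uniqueness or growth condition in its place. For nonempty $S_1,S_2$ and $\kappa\ge1$, put
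$$\delta=\min_{x\in S_1}d(Ax,S_2),\qquad \Gamma_\kappa=\{x\in S_1: d(Ax,S_2)\le\kappa\delta\}.\tag{1.2}$$
The sets $S_1,S_2$ are convex and weakly compact by Lemma 2.5. Hence the minimum is attained, and $\Gamma_\kappa$ is nonempty, closed and convex. The set $\Gamma_1$ consists of the least-squares solutions. If $\Gamma\ne\emptyset$, then $\Gamma_\kappa=\Gamma$ for every $\kappa$.

For admissible systems and any $\kappa>1$, Theorem 3.1 gives a Halpern-type [14] iteration with $x_n\to\Pi_{\Gamma_\kappa}u$. The iteration is not told whether the problem is consistent. Corollary 3.4 also allows finitely many constraints on $D$ to conflict with each other. Theorem 3.5 reaches $\kappa=1$ for finite families in $p$-uniformly convex spaces under Hölder error bounds. Theorem 3.6 shows that, without extra assumptions, no method based on values and resolvents can reach $\kappa=1$ or dispense with the boundedness of $D$. We know of no earlier result of the form of Theorem 3.1 or 3.6, even in Hilbert space.

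Several ingredients are borrowed. The definition of $\Gamma_\kappa$ is modelled on the discrepancy principle [13], where the noise level is known in advance. Our lower bounds for $\delta$ are mirror descent accuracy certificates in the spirit of [18, 19]. Slowly vanishing parameters appear in [8], and the proof of Theorem 3.6 uses the information-hiding idea of [19].

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $t_+=\max\{t,0\}$. All spaces are uniformly convex and uniformly smooth.

**Lemma 2.1** ([10, 22]). *The mapping $J$ is bijective, and $J$ and $J^{-1}$ are uniformly continuous on bounded sets. For every bounded set there is a strictly increasing function $\phi$ with $\phi(0)=0$ such that $\Delta(x,y)\ge\phi(\|x-y\|)$ on that set. If $E$ is $p$-uniformly convex, there is $c>0$ such that $\Delta(x,y)\ge c\|x-y\|^p$ on all of $E$.*

In the last case, adding the inequalities for $(x,y)$ and $(y,x)$ shows that $J^{-1}$ is Hölder continuous with exponent $1/(p-1)$.

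**Lemma 2.2.** *For $s,v,x\in E$,*
$$\Delta(s,x)=\Delta(s,v)+\Delta(v,x)+\langle Jv-Jx,s-v\rangle.\tag{2.1}$$
*If $Jw=\sum_i\alpha_iJx_i$ is a finite convex combination, then*
$$\sum_i\alpha_i\Delta(s,x_i)=\Delta(s,w)+\sum_i\alpha_i\Delta(w,x_i).\tag{2.2}$$

*Proof.* Expanding the definition gives (2.1). Averaging (2.1) with $v=w$ and $x=x_i$ gives (2.2). ∎

**Lemma 2.3.** *Let $F$ satisfy (A1)–(A4) on a nonempty bounded closed convex set $C$. For $x\in E$ and $r>0$ there is exactly one $v=R^F_rx\in C$ such that*
$$F(y,v,v)+\tfrac1r\langle Jv-Jx,y-v\rangle\ge0\qquad(y\in C).$$
*Moreover:*

1. *$\Delta(s,R_r^Fx)+\Delta(R_r^Fx,x)\le\Delta(s,x)$ for $s\in TEP(F)$;*
2. *if $v_k=R^F_{r_k}x_k\rightharpoonup v$ and $(Jv_k-Jx_k)/r_k\to0$, then $v\in TEP(F)$;*
3. *$TEP(F)$ is nonempty, closed and convex.*

*Proof.* Existence and uniqueness are proved in [20]; apply that result to the bifunction $(x,y)\mapsto F(y,x,x)$ and the function $\frac1p\|\cdot\|^p$. The other assertions are standard, and we recall the arguments.

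If $s\in TEP(F)$, then $F(s,v,v)\le0$ by (A2). Thus $\langle Jv-Jx,s-v\rangle\ge0$, and (2.1) gives (1).

Next we show that
$$TEP(F)=\{v\in C:F(v,y,y)\le0\text{ for all }y\in C\}.\tag{2.3}$$
One inclusion follows from (A2). If $v$ belongs to the right side and $y_t=v+t(y-v)$, then (A1) and (A3) give $0=F(y_t,y_t,y_t)\le tF(y,y_t,y_t)$. By (A4), $F(y,v,v)\ge0$. This proves (2.3), which shows that $TEP(F)$ is closed and convex.

In (2) we have $F(v_k,y,y)\le r_k^{-1}\langle Jv_k-Jx_k,y-v_k\rangle\to0$, so (A3) and (2.3) apply. Finally, taking $x_k=0$, $r_k=k$ and a weakly convergent subsequence of $(v_k)$ shows that $TEP(F)\ne\emptyset$. ∎

**Lemma 2.4** ([23]). *Let $a_n\ge0$, $\beta_n\in(0,1)$, $\sum\beta_n=\infty$ and $a_{n+1}\le(1-\beta_n)a_n+\beta_n\sigma_n$. If $c\ge0$ and $\limsup\sigma_n\le c$, then $\limsup a_n\le c$.*

The case $c=0$ is in [23]. The general case follows by applying it to $(a_n-c)_+$ and $(\sigma_n-c)_+$.

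Our parameters satisfy the following conditions, which for finite $I$ are those of [1].

- (i) $\beta_n\in(0,1)$, $\beta_n\to0$ and $\sum\beta_n=\infty$.
- (ii) $r_n>0$ and $\liminf r_n>0$.
- (iii) For each $n$, $(\alpha_{n,i})_{i\in I\cup\{0\}}$ is a finitely supported probability vector, and $\liminf_n\alpha_{n,i}>0$ for each $i$.

Given an admissible system, let $T_0$ be the identity. For $x\in E$ and $v=R^F_{r_n}x$, define
$$W_nx=J^{-1}\Big(\sum_i\alpha_{n,i}JT_iv\Big),\qquad g_n(x)=\Delta(v,x)+\sum_i\alpha_{n,i}\Delta(W_nx,T_iv).\tag{2.4}$$
The number $g_n(x)\ge0$ can be computed without knowing any solution.

**Lemma 2.5.** *Let $S$ be the solution set of an admissible system on $C$. Then:*

1. *$S$ is closed and convex, and $\|W_nx\|\le\sup_{y\in C}\|y\|$;*
2. *$\Delta(s,W_nx)+g_n(x)\le\Delta(s,x)$ for $s\in S$, $x\in E$;*
3. *if $(x_k)$ is bounded, $n_k\to\infty$ and $g_{n_k}(x_k)\to0$, then $W_{n_k}x_k-x_k\to0$ and every weak cluster point of $(x_k)$ lies in $S$.*

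*Proof.* (1) Let $z$ lie in the closed convex hull of $\operatorname{Fix}(T_i)$. The continuous affine function $s\mapsto\Delta(s,T_iz)-\Delta(s,z)$ is nonpositive on $\operatorname{Fix}(T_i)$, hence at $z$. So $T_iz=z$. With Lemma 2.3, this shows that $S$ is closed and convex. The norm bound follows from $\|Jx\|=\|x\|^{p-1}$.

(2) By (2.2), (A5) and Lemma 2.3(1),
$$\Delta(s,W_nx)+\sum_i\alpha_{n,i}\Delta(W_nx,T_iv)=\sum_i\alpha_{n,i}\Delta(s,T_iv)\le\Delta(s,v)\le\Delta(s,x)-\Delta(v,x).$$

(3) Put $v_k=R^F_{r_{n_k}}x_k$ and $w_k=W_{n_k}x_k$. By Lemma 2.1 and (iii), $v_k-x_k\to0$ and $w_k-T_iv_k\to0$ for every $i$, including $i=0$. Hence $w_k-x_k\to0$ and $v_k-T_iv_k\to0$. By (ii), also $(Jv_k-Jx_k)/r_{n_k}\to0$. Now apply (A5) and Lemma 2.3(2). ∎

## 3. Main results

We work in $E_1\times E_2$. Let $W_{j,n}$ and $g_{j,n}$ be given by (2.4) for the system in $E_j$. For $z=(x,y)$, $s=(s_1,s_2)$ and $\mu\ge0$, put
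$$Lz=Ax-y,\qquad \Delta_\mu(s,z)=\Delta(s_1,x)+\mu\Delta(s_2,y),$$
$$\mathbf W_nz=(W_{1,n}x,W_{2,n}y),\qquad g_n^\mu(z)=g_{1,n}(x)+\mu g_{2,n}(y).$$
Write $S=S_1\times S_2$ and $P(\ell)=\{s\in S:\|Ls\|\le\ell\}$. On pairs, $J$ acts componentwise.

Let $\xi(z)=J(Lz)/\|Lz\|^{p-1}$ if $Lz\ne0$, and $\xi(z)=0$ otherwise. Then $\|\xi(z)\|\le1$ and $\langle\xi(z),Lz\rangle=\|Lz\|$. The two spaces are coupled by the step
$$\Lambda(z;t,\mu)=\Big(J^{-1}\big(Jx-t\mu A^*\xi(z)\big),\ J^{-1}\big(Jy+t\xi(z)\big)\Big).$$
For $z'=\Lambda(z;t,\mu)$, applying (2.1) in each component gives
$$\Delta_\mu(s,z')=\Delta_\mu(s,z)-\Delta_\mu(z',z)+t\mu\langle\xi(z),Ls-Lz'\rangle.\tag{3.1}$$

**Theorem 3.1.** *Let $E_1,E_2$ be uniformly convex and uniformly smooth, and let $A:E_1\to E_2$ be bounded and linear. Consider admissible systems on $D\subset E_1$ and $G\subset E_2$ with nonempty solution sets $S_1,S_2$, and let $\rho$ bound the norms of the points of $D$ and $G$. Let $\kappa>1$. Assume (i)–(iii) and*

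- *(iv) $(\mu_n)\subset(0,1]$ is nonincreasing with limit $\mu\ge0$, and $\beta_n/\mu_n\to0$.*

*Put $B_n=\sum_{k\le n}\beta_k$. Starting from $\zeta_1=(0,0)$, compute*
$$\begin{cases}\zeta_n'=\Lambda(\zeta_n;\beta_n,1),\qquad \zeta_{n+1}=\mathbf W_n\zeta_n',\\[2pt] c_n=\beta_n\langle\xi(\zeta_n),L\zeta_n'\rangle+g^1_n(\zeta_n'),\\[2pt] \delta_n=B_n^{-1}\big(\sum_{k\le n}c_k-2\rho^p/p\big)_+,\qquad \ell_n=\kappa\delta_n .\end{cases}\tag{3.2}$$
*In parallel, from any $z_1$ and any anchor $\mathbf u=(u,u')$ in $E_1\times E_2$, compute $z_n=(x_n,y_n)$ by*
$$\begin{cases}z_n'=\Lambda(z_n;t_n,\mu_n),\\[2pt] z_{n+1}=J^{-1}\big(\beta_nJ\mathbf u+(1-\beta_n)J\mathbf W_nz_n'\big).\end{cases}\tag{3.3}$$
*To choose $t_n$, put $e_n=(\|Lz_n\|-\ell_n)_+$. If $e_n=0$, let $t_n=0$. Otherwise let $t_n$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that*
$$\langle\xi(z_n),L\Lambda(z_n;t,\mu_n)\rangle\ge\ell_n+e_n/2.\tag{3.4}$$
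*Then the iteration is well defined, and the following hold.*

*(a) $0\le\delta_n\le\delta$ and $\delta_n\to\delta$. In particular, $\Gamma=\emptyset$ if and only if some $\delta_n$ is positive.*

*(b) If $\mu=0$, then $x_n\to\Pi_{\Gamma_\kappa}u$ strongly.*

*(c) If $\mu>0$, then $(x_n,y_n)$ converges strongly to the minimizer of $\Delta_\mu(\cdot,\mathbf u)$ on $P(\kappa\delta)$.*

*(d) Every weak cluster point of $\bar\zeta_n=B_n^{-1}\sum_{k\le n}\beta_k\zeta_k$ lies in $P(\delta)$, and $L\bar\zeta_n$ converges strongly to the element of least norm of $AS_1-S_2$.*

*Proof.* Fix $s^0\in P(\delta)$.

**Step 1: boundedness and step sizes.** If $e_n>0$, the left side of (3.4) tends to $\ell_n+e_n$ as $t\downarrow0$, so $t_n$ exists. By Lemma 2.5(1), the sequences $(\zeta_n)$ and $(z_n)$ are bounded. Since $\beta_n,t_n,\mu_n\le1$, so are $(\zeta'_n)$ and $(z'_n)$.

The uniform continuity of $J^{-1}$ on bounded sets gives $\zeta_n'-\zeta_n\to0$. It also gives, for each $\varepsilon>0$, a number $t_\varepsilon\in(0,1]$ such that
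$$\|L\Lambda(z_n;t,\mu_n)-Lz_n\|\le\varepsilon/2\qquad\text{for all $n$ and all }t\le t_\varepsilon.$$
Consequently,
$$e_n\ge\varepsilon\ \Longrightarrow\ t_n\ge t_\varepsilon/2.\tag{3.5}$$

**Step 2: proof of (a).** By Lemma 2.5(2), (3.1) and $\langle\xi(\zeta_n),Ls^0\rangle\le\delta$,
$$\Delta_1(s^0,\zeta_{n+1})\le\Delta_1(s^0,\zeta_n)+\beta_n\delta-c_n.$$
Since $\Delta_1(s^0,\zeta_1)\le2\rho^p/p$, summation yields
$$\sum_{k\le n}c_k\le2\rho^p/p+\delta B_n.\tag{3.6}$$
Thus $\delta_n\le\delta$.

Write $\hat g_n=g_n^1(\zeta_n')$. By Step 1,
$$c_n/\beta_n=\|L\zeta_n\|+\hat g_n/\beta_n+o(1).\tag{3.7}$$
Suppose that $\liminf c_n/\beta_n$ is finite. Take a subsequence that realizes it and along which $\zeta_n\rightharpoonup\zeta$. Along it $\hat g_n=O(\beta_n)\to0$, so $\zeta\in S$ by Lemma 2.5(3). Weak lower semicontinuity of the norm gives $\liminf c_n/\beta_n\ge\|L\zeta\|\ge\delta$.

Hence $\liminf c_n/\beta_n\ge\delta$ in all cases. As $B_n\to\infty$, we obtain $\liminf\delta_n\ge\delta$. Finally, $\delta=0$ exactly when $\Gamma\neq\emptyset$, because the minimum in (1.2) is attained.

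Since $\kappa>1$, part (a) shows that, with $\ell=\kappa\delta$,
$$\ell_n\to\ell\ge\delta\qquad\text{and}\qquad\ell_n\ge\delta\ \text{ for all large }n.\tag{3.8}$$
This holds both for $\delta=0$ and for $\delta>0$. Steps 3–5 use no other property of $(\ell_n)$.

**Step 3: the basic recursion.** Put $w_n=\mathbf W_nz_n'$ and
$$\gamma_n=\Delta_{\mu_n}(z_n',z_n)+\tfrac12\mu_nt_ne_n+g_n^{\mu_n}(z_n'),\qquad m_n=\Delta_{\mu_n}(z_{n+1},\mathbf u)+\frac{1-\beta_n}{\beta_n}\gamma_n .$$
Let $s\in S$ and $V_n(s)=\Delta_{\mu_n}(s,z_n)$. If $\|Ls\|\le\ell_n$, then (3.1), (3.4) and Lemma 2.5(2) give
$$\Delta_{\mu_n}(s,w_n)\le V_n(s)-\gamma_n.$$
By (2.2),
$$\Delta_{\mu_n}(s,z_{n+1})\le(1-\beta_n)\Delta_{\mu_n}(s,w_n)+\beta_n\big(\Delta_{\mu_n}(s,\mathbf u)-\Delta_{\mu_n}(z_{n+1},\mathbf u)\big).$$
Since $\mu_{n+1}\le\mu_n$, we conclude that
$$V_{n+1}(s)\le(1-\beta_n)V_n(s)+\beta_n\big(\Delta_{\mu_n}(s,\mathbf u)-m_n\big)\qquad\text{for }s\in P(\ell_n).\tag{3.9}$$

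**Step 4: a lower bound for $m_n$.** The set $P(\ell)$ is nonempty, convex and weakly compact. Let $\bar s$ minimize $\Delta_\mu(\cdot,\mathbf u)$ on it, with minimum value $m$. We claim that
$$\liminf m_n\ge m.\tag{3.10}$$
We may assume that the lower limit is finite. Pass to a subsequence that realizes it and along which $z_n\rightharpoonup z$. Along it, $\gamma_n=O(\beta_n)=o(\mu_n)$. Because $\mu_n\le1$,
$$\Delta_1(z_n',z_n)+\tfrac12t_ne_n+g_n^1(z_n')\le\gamma_n/\mu_n.\tag{3.11}$$
So all three terms on the left tend to zero along the subsequence.

The first term gives $z_n'-z_n\to0$. The second, with (3.5), gives $e_n\to0$, so $\|Lz\|\le\ell$. The third, with Lemma 2.5(3), gives $z\in S$ and $w_n-z_n'\to0$. Also $z_{n+1}-w_n\to0$, since $\beta_n\to0$.

Thus $z_{n+1}\rightharpoonup z\in P(\ell)$ along the subsequence. As $m_n\ge\Delta_\mu(z_{n+1},\mathbf u)$, weak lower semicontinuity proves (3.10).

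**Step 5: proof of (b) and (c).** The point $\bar s$ need not belong to any $P(\ell_n)$, so we apply (3.9) to
$$s^\tau=(1-\tau)\bar s+\tau s^0,\qquad 0<\tau<1.$$
We have $\|Ls^\tau\|\le\ell-\tau(\ell-\delta)$. Hence $s^\tau\in P(\ell_n)$ for all large $n$. This follows from the first part of (3.8) if $\ell>\delta$, and from the second part if $\ell=\delta$.

Lemma 2.4, (3.9), (3.10) and convexity now give
$$\limsup_n\Delta_\mu(s^\tau,z_n)\le\limsup_nV_n(s^\tau)\le\Delta_\mu(s^\tau,\mathbf u)-m\le\tau\Delta_\mu(s^0,\mathbf u).\tag{3.12}$$
Take $\phi$ from Lemma 2.1 for a ball containing $D$ and $(x_n)$. Given $\varepsilon>0$, choose $\tau$ so that $\tau\Delta_\mu(s^0,\mathbf u)<\phi(\varepsilon)$ and $\|s_1^\tau-\bar s_1\|<\varepsilon$. By (3.12), $\|x_n-\bar s_1\|<2\varepsilon$ for large $n$. Therefore $x_n\to\bar s_1$.

If $\mu>0$, the minimizer $\bar s$ is unique by strict convexity, and the same argument gives $y_n\to\bar s_2$. This proves (c). If $\mu=0$, then $\bar s_1$ minimizes $\Delta(\cdot,u)$ on the set of first components of $P(\ell)$. That set is $\{x\in S_1:d(Ax,S_2)\le\ell\}$, which proves (b).

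**Step 6: proof of (d).** By (3.6) and (3.7),
$$\sum_{k\le n}\beta_k\|L\zeta_k\|+\sum_{k\le n}\hat g_k\le(\delta+o(1))B_n.$$
Hence $\limsup\|L\bar\zeta_n\|\le\delta$. Since $\beta_k\to0$, we also get $\sum_{k\le n}\beta_k\hat g_k=o(B_n)$.

Let $\lambda$ be a continuous linear functional on $E_1\times E_2$, and let $\sigma>\sup_S\lambda$. By Lemma 2.5(3), the numbers $\hat g_k$ are bounded away from zero on the set of sufficiently large $k$ with $\lambda(\zeta_k)\ge\sigma$. Since $(\zeta_k)$ is bounded, there is a constant $C$ with $\lambda(\zeta_k)\le\sigma+C\hat g_k$ for all large $k$. Averaging gives $\limsup\lambda(\bar\zeta_n)\le\sigma$. By the separation theorem, every weak cluster point of $(\bar\zeta_n)$ lies in $S$, and therefore in $P(\delta)$.

The convex weakly compact set $L(S)$ has a unique element $v$ of least norm, and $\|v\|=\delta$. We have shown that $L\bar\zeta_n\rightharpoonup v$ and $\limsup\|L\bar\zeta_n\|\le\|v\|$. Uniform convexity gives $L\bar\zeta_n\to v$. ∎

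**Remark 3.2.**

1. Condition (iv) with $\mu=0$ places no further restriction on $(\beta_n)$: take $\mu_n=\sup_{k\ge n}\sqrt{\beta_k}$.
2. Like (1.1), the iteration needs neither $\|A\|$ nor a projection onto an intersection. It also needs no $p$-uniform convexity and no smoothness constant. The cost is two evaluations of each resolvent and active mapping per step instead of one, together with the search (3.4).
3. For $E_1=E_2$ and $A$ the identity, part (c) yields a pair in $S_1\times S_2$ at distance at most $\kappa\delta$. In finite dimensions, part (d) yields the exact best approximation pair whenever it is unique. Compare [9].

Part (b) contains the conclusion of [1], for our iteration and for countable families on both sides.

**Corollary 3.3.** *In Theorem 3.1, suppose that $\mu=0$ and $\Gamma\ne\emptyset$. Then $\delta_n=0$ for every $n$, and $x_n\to\Pi_\Gamma u$ strongly.*

The next corollary assumes no compatibility between any two of the constraints.

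**Corollary 3.4.** *Let $E_1,E_2,A,D,G$ be as in Theorem 3.1, and let $F_1,F_2$ satisfy (A1)–(A4). Let $T_1,\dots,T_N:D\to D$ be Bregman quasi-nonexpansive with $\widehat{\operatorname{Fix}}(T_i)=\operatorname{Fix}(T_i)$. Put*
$$\Phi(x)=\Big(d(Ax,TEP(F_2))^p+d(x,TEP(F_1))^p+\sum_{i=1}^Nd(x,\operatorname{Fix}(T_i))^p\Big)^{1/p}.$$
*For each $\kappa>1$, a product space form of (3.2)–(3.3) generates a sequence converging strongly to the Bregman projection of $u$ onto $\{x\in D:\Phi(x)\le\kappa\min_D\Phi\}$.*

*Proof.* On $D$ use the zero trifunction and the identity mapping, so that $S_1=D$. Replace $E_2$ by the $\ell^p$-sum of $E_2$ and $N+1$ copies of $E_1$. This space is uniformly convex and uniformly smooth, and its $J$ and $\Delta$ split over the components.

Replace $G$ by $G\times D^{N+1}$ and $A$ by $x\mapsto(Ax,x,\dots,x)$. As trifunction use the sum of $F_2$ and $F_1$, acting on the first two components, and let $T_i$ act on component $i+2$. This system is admissible. Its solution set is
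$$TEP(F_2)\times TEP(F_1)\times\prod_i\operatorname{Fix}(T_i),$$
which is nonempty by Lemma 2.3(3) and the definition of quasi-nonexpansiveness. The distance from $(Ax,x,\dots,x)$ to this set is $\Phi(x)$. Apply Theorem 3.1(b). ∎

With an error bound for each system separately, the tolerance can be sent to zero. The parameters below do not depend on the constants in that bound.

**Theorem 3.5.** *In Theorem 3.1, let $E_1,E_2$ be $p$-uniformly convex and let $I$ be finite. Take $r_n=r$, $\beta_n=(n+1)^{-1/2}$ and $\mu_n=(n+1)^{-1/4}$. Suppose that there are $M>0$ and $\theta\in(0,1]$ such that each system $(F_j,\{T_{j,i}\})$ satisfies*
$$d(v,S_j)\le M\Big(\|x-v\|+\max_i\|v-T_{j,i}v\|\Big)^\theta\qquad(x\in E_j,\ v=R_r^{F_j}x).\tag{3.13}$$
*Then:*

*(a) $\delta-\delta_n=O(n^{-\theta/(2p)})$.*

*(b) If the levels in (3.2) are replaced by $\ell_n=\big(1+1/\log(n+1)\big)\delta_n$, then $x_n\to\Pi_{\Gamma_1}u$ strongly.*

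*(c) For the original levels $\ell_n=\kappa\delta_n$, if $\delta>0$, then $\|x_n-\Pi_{\Gamma_\kappa}u\|^p=O(n^{-\theta/(4p)})$.*

*Proof.* Throughout, $n$ is large, and $C,c$ denote positive constants independent of $n$. Put $a=\theta/p<1$. By Lemma 2.1, (iii) and (2.4), the quantities $\|x-v\|$, $\|W_{j,n}x-v\|$ and $\|v-T_{j,i}v\|$ are at most $Cg_{j,n}(x)^{1/p}$. Thus, for $z$ in a fixed bounded set,
$$\|\mathbf W_nz-z\|\le Cg_n^1(z)^{1/p},\qquad d(z,S)\le Cg_n^1(z)^a.\tag{3.14}$$
Hölder continuity of $J^{-1}$ gives
$$\|\Lambda(z;t,\mu')-z\|\le Ct^{1/(p-1)}\qquad(0<\mu'\le1).\tag{3.15}$$

(a) We have $\|L\zeta_n\|\ge\delta-Cd(\zeta_n,S)$. By (3.14) and (3.15),
$$c_n/\beta_n\ge\delta-C\beta_n^{1/(p-1)}-\big(C\hat g_n^a-\hat g_n/\beta_n\big).$$
Writing $\hat g_n=\beta_nt$ shows that the bracket is at most $\beta_n^a\sup_{t\ge0}(Ct^a-t)$. Hence $c_n/\beta_n\ge\delta-C\beta_n^a$, and
$$\delta-\delta_n\le CB_n^{-1}\Big(1+\sum_{k\le n}\beta_k^{1+a}\Big)=O(n^{-a/2}).$$

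(b) By (a), the new levels satisfy (3.8) with $\ell=\delta$. Steps 1 and 3–5 of the proof of Theorem 3.1 therefore apply.

(c) Keep the notation of that proof, with $\ell=\kappa\delta>\delta$, and put $\varepsilon_n=n^{-a/4}$. We first show that
$$m_n\ge m-C\varepsilon_n.\tag{3.16}$$
We may assume that $m_n\le m$. Then $\gamma_n\le C\beta_n$, so the right side of (3.11) is $O(n^{-1/4})$. By (3.4), (3.15) and the boundedness of $(e_n)$, we have $t_n\ge ce_n^{p-1}$. Also $\|z_{n+1}-w_n\|\le C\beta_n^{1/(p-1)}$. With (3.14), these estimates give
$$e_n+\|z_{n+1}-z_n\|+d(z_n,S)\le C\varepsilon_n.$$
Since $\ell_n\le\ell$, there is $s\in S$ with $\|s-z_{n+1}\|\le C\varepsilon_n$ and $\|Ls\|\le\ell+C\varepsilon_n$. For $\tau=C\varepsilon_n/(\ell-\delta)$, the point $(1-\tau)s+\tau s^0$ lies in $P(\ell)$. Hence $d(z_{n+1},P(\ell))\le C\varepsilon_n$. As $\Delta(\cdot,u)$ is Lipschitz on bounded sets, (3.16) follows.

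Now fix a large $k$ and take $\tau=\varepsilon_k$. By (a), $\ell-\ell_n=O(\varepsilon_k^2)$ for $n\ge k/2$, so $s^\tau\in P(\ell_n)$ for these $n$. Then (3.9) and (3.16) give
$$V_{n+1}(s^\tau)\le(1-\beta_n)V_n(s^\tau)+C\beta_n\varepsilon_k\qquad(n\ge k/2).$$
Iterating up to $k$, we obtain $V_k(s^\tau)\le Ce^{-c\sqrt k}+C\varepsilon_k$. Since $\|s^\tau-\bar s\|\le C\varepsilon_k$, Lemma 2.1 proves (c). ∎

We do not claim that these exponents are optimal. We do show that the condition $\kappa>1$ and the boundedness of $D$ in Theorem 3.1 cannot be removed by changing the algorithm.

Consider the problems with $E_1=\mathbb R^3$, $E_2=\mathbb R$, $p=2$, $Ax=x^{(2)}$, $G=\{0\}$ and $F_2=0$, where superscripts denote coordinates. All mappings are identities, and
$$F_1(y,x,z)=h(y)-h(x),$$
where $h:\mathbb R^3\to\mathbb R$ is convex and attains its minimum on $D$. Then (A1)–(A5) hold and $S_1=\arg\min_Dh$. The resolvent $R_r^{F_1}x$ is the minimizer of $h+\frac1{2r}\|\cdot-x\|^2$ on $D$.

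A *method* knows all the data except $h$. It may ask for $h(x)$ or for $R_r^{F_1}x$, with any $x\in\mathbb R^3$ and $r>0$, and it produces each iterate after finitely many queries. Its queries and iterates are measurable functions of the earlier answers and of a random seed. This includes deterministic methods such as (1.1) and (3.2)–(3.3).

**Theorem 3.6.**

*(a) There is a compact polytope $D\subset\mathbb R^3$ with the following property. Any method that converges almost surely to the point of $\Gamma_1$ whenever $\Gamma_1$ is a singleton diverges almost surely for some $h$. In particular, no method converges almost surely to a point of $\Gamma_1$ for every $h$.*

*(b) There is an unbounded closed convex set $D\subset\mathbb R^3$ with the following property. Any method that converges almost surely to a point of $\Gamma$ whenever $\Gamma\neq\emptyset$ has almost surely unbounded iterates for some $h$ for which $\delta=1$ is attained.*

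*Proof.* Let $K_0\supset K_1\supset\cdots$ be closed convex subsets of $\mathbb R^2$ containing $(0,2)$. Put $D=K_0\times[-1,2]$, and let $U_0,U_1,\dots$ be open subsets of $\mathbb R^3$.

**Claim.** *Suppose that, for each $j$, the iterates of a method almost surely lie eventually in $U_j$ on every problem with $S_1=K_j\times\{c\}$, $c\in[0,1]$. Then there are a problem with $S_1=(\bigcap_jK_j)\times\{c\}$ and indices $n_0<n_1<\cdots$ such that, almost surely, $x_{n_j}\in U_j$ for all large $j$.*

*A family of functions.* For $c$ in the Cantor set, let $I_m(c)$ be the closed interval of generation $m$ that contains $c$. For a nondecreasing sequence $\mathbf k=(k_m)_{m\ge0}$ of nonnegative integers, put
$$Z_m=K_{k_m}\times I_m(c),\qquad h_{c,\mathbf k}(x)=\sup_{m\ge0}2^{-m}d(x,Z_m)^2.$$
Each $Z_m$ contains $(0,2,c)$, so $d(x,Z_m)\le\|x\|+3$. The function $h=h_{c,\mathbf k}$ is therefore finite and convex. Its zero set is $Z=\bigcap_mZ_m\subset D$, and $0\le h\le d(\cdot,Z)^2$. In particular, $S_1=Z$.

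*Answers depend on finitely many levels.* For a query at $x$, let $v=x$ if a value is requested, and $v=R_r^{F_1}x$ if a resolvent is requested. Call the query a *hit* if $x^{(3)}=c$.

If the query is not a hit, then $h(v)>0$. This is clear for values. For resolvents, $h(v)=0$ would imply $v\in Z$ and $\nabla h(v)=0$. Then $v$ would be the metric projection of $x$ onto $D$, which forces $x^{(3)}=v^{(3)}=c$.

Say that the query is *settled at level $M$* if $h(v)>2^{-M}(\|v\|+3)^2$. A query that is not a hit is settled at all sufficiently large levels. If it is settled at level $M$, then near $v$ the supremum defining $h$ is attained among $m<M$ and exceeds every possible later term. Thus each function of the family with the same $Z_0,\dots,Z_M$ agrees with $h$ near $v$. It gives the same answer to the query, because a local minimizer of a convex function is global.

*Choice of $c$.* Fix the seed and $\mathbf k$, and suppose that the first hit in the run for $c$ is query number $i$. Choose $M$ so that the earlier queries are settled at level $M$. The $i$th query is then the same for all Cantor points in $I_M(c)$, and its third coordinate is $c$. So the pair $(i,I_M(c))$ determines $c$. Hence only countably many $c$ lead to a hit.

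The answers depend continuously on $c$ and on the query, so the occurrence of a hit is jointly measurable in $c$ and the seed. There are only countably many eventually constant sequences $\mathbf k$. By Fubini's theorem for a nonatomic probability on the Cantor set, we can fix $c$ such that, for each of these sequences, almost surely no hit occurs.

*Diagonal construction.* Start with $\mathbf k^{0}\equiv0$. Suppose that $\mathbf k^j$ has been defined and is eventually equal to $j$. For this sequence $S_1=K_j\times\{c\}$. We can therefore choose $n_j$, and then $M_j$, both larger than their predecessors, so that the following event has probability greater than $1-2^{-j}$: the iterate $x_{n_j}$ lies in $U_j$, and all queries before it are settled at level $M_j$. Let $\mathbf k^{j+1}$ agree with $\mathbf k^j$ up to index $M_j$ and equal $j+1$ afterwards.

The limiting sequence $\mathbf k$ tends to infinity and agrees with each $\mathbf k^j$ up to index $M_j$. For $h_{c,\mathbf k}$ we thus have $\mathbb P(x_{n_j}\in U_j)>1-2^{-j}$ for every $j$. The Borel–Cantelli lemma proves the Claim.

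(a) Take
$$K_j=\Big\{(s,t):|s|\le1,\ \ 2-4^{-j}\,\frac{2+(-1)^js}{3}\le t\le3\Big\},\qquad U_j=\{x:(-1)^jx^{(1)}>\tfrac12\}.$$
These sets $K_j$ are nested, because $1\le2\pm s\le3$. If $S_1=K_j\times\{c\}$, then $\Gamma_1$ is the single point $((-1)^j,2-4^{-j},c)$, which lies in $U_j$. The Claim gives a problem on which, almost surely, $x_n^{(1)}$ is infinitely often above $\frac12$ and infinitely often below $-\frac12$.

(b) Take
$$K_j=\Big\{(s,t):s\ge0,\ \ \Big(1-\frac s{j+1}\Big)_+\le t\le3\Big\},\qquad U_j=\{x:x^{(1)}>j\}.$$
If $S_1=K_j\times\{c\}$, then $\Gamma=[j+1,\infty)\times\{0\}\times\{c\}\subset U_j$. The Claim gives almost surely unbounded iterates on a problem with $S_1=[0,\infty)\times[1,3]\times\{c\}$. For that problem $\delta=1$ is attained. ∎

## 4. Numerical Example

The limits in this example are computed in closed form.

**Example 4.1.** Let $E_1=E_2=\mathbb R^2$, $p=2$ and $D=G=[-2,2]^2$. Let $A$ and all mappings be identities. With $b=(0,1)$ and $\lambda>0$, define
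$$F_1(y,x,z)=z^{(2)}(y^{(2)}-x^{(2)}),\qquad F_2(y,x,z)=\lambda\langle z-b,y-x\rangle.$$
Then $S_1=[-2,2]\times\{0\}$ and $S_2=\{b\}$, so $\Gamma=\emptyset$ and $\delta=1$. Take $r_n=1$ and $u=(2,0)$. On $D$ the resolvents are
$$R_1^{F_1}x=(x^{(1)},x^{(2)}/2),\qquad R_1^{F_2}x=\frac{x+\lambda b}{1+\lambda}.$$

With $t_n=1$ and $x_1\in D$, scheme (1.1) becomes
$$x_{n+1}=\beta_nu+(1-\beta_n)R_1^{F_1}R_1^{F_2}x_n.$$
The composition is a contraction of $D$, so the iterates tend to its fixed point $\big(0,\lambda/(1+2\lambda)\big)$. This point solves neither equilibrium problem. It also depends on $\lambda$, although $S_1$ and $S_2$ do not.

For $1<\kappa\le\sqrt5$ we have $\Gamma_\kappa=\{(s,0):s^2\le\kappa^2-1\}$. Theorem 3.1(b) therefore gives the limit $(\sqrt{\kappa^2-1},0)\in S_1$ for every $\lambda$. For $\kappa=41/40$ this is $(9/40,0)$, whose distance from $S_2$ exceeds the least possible distance by $2.5\%$.

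Finally, test the inequality defining $v=R_1^{F_j}x$ at the point of $S_j$ nearest to $v$. This gives (3.13) with $\theta=1$ and $M=\max\{1,1/\lambda\}$. Hence the variant in Theorem 3.5(b) converges to the exact least-squares solution $(0,0)$.
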